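# THE SUBSPACES OF THE JOLY TOPOLOGY

Claude

*Autonomous unpublished manuscript*

The Joly topology on the closed proper convex functions associated with two normed spaces in duality is known to be Hausdorff. We determine the topological spaces which embed in it for some pair of normed spaces, and those which do so for some pair of Banach spaces. For two separable Banach spaces, neither of which is the dual of the other under the given pairing, the class of subspaces does not depend on the pair. It contains the Joly space of every pair of separable Banach spaces, and every countable first countable Hausdorff space.

## 1. Introduction and notations

Mosco [11] proved that on a reflexive space the Legendre-Fenchel transform preserves the convergence which bears his name. On a nonreflexive Banach space the corresponding topology is not even Hausdorff, as Beer and Borwein [5] showed. Azé and Penot [1] therefore returned to a topology of Joly [9], which makes the transform bicontinuous by definition. They studied it for an arbitrary pair $(X,Y)$ of normed vector spaces (n.v.s.) in duality and proved that it is always Hausdorff [1, Proposition 2.2].

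More is known for the *canonical* pairs, those with $Y=X^*$ or $X=Y^*$. When $Y=X^*$ the Joly topology is the slice topology of Beer, which is generated by real functions and so is completely regular ([3], [4, Section 2.4 and Chapter 8]). The case $X=Y^*$ follows by conjugacy. However, many usual pairs are not canonical. Two separable examples are $(C[0,1],L^1[0,1])$ and the pair $(Z\times Z^*,Z^*\times Z)$ of monotone operator theory, where $Z$ is a nonreflexive Banach space with separable dual.

We find out how far the result of Azé and Penot can be improved by identifying all the subspaces of the Joly topology. The answer involves two separation properties lying strictly between the Hausdorff axiom and regularity (Definition 1.2).

| A space embeds in the Joly topology of | if and only if it is | Theorem |
|---|---|---|
| a *given* noncanonical pair of separable Banach spaces | second countable and $\omega$-sieve regular | 2.1 |
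| some pair of separable n.v.s. | second countable and Hausdorff | 2.2 |
| some pair of n.v.s. | $G_\delta$-regular | 3.1(a) |
| some pair of Banach spaces | sieve regular | 3.1(b) |

The first line is our main result. It shows that every noncanonical pair of separable Banach spaces is universal among the pairs of separable Banach spaces. The second shows that, for separable n.v.s. in general, no hereditary property can be added to the Hausdorff axiom and second countability.

The closest embedding theorem known to us is due to Cao, Junnila and Moors [6]: every Tychonoff space is a closed subspace of a Wijsman hyperspace. There the ambient metric space depends on the space to be embedded, and all spaces are completely regular. Beyond regularity, Banakh and Stelmakh [2] proved that the infinite rational projective space contains every countable second countable coregular space.

Two real n.v.s. $X$, $Y$ are *in duality* if a bilinear form $\langle\cdot,\cdot\rangle$ embeds each of them isomorphically in the dual of the other. The duality is *metric* if both embeddings are isometric, and *canonical* if one of them is onto. Let $\Gamma_Y(X)$ be the set of proper convex $\sigma(X,Y)$-lower semicontinuous functions on $X$. We write $E(f)$ for the epigraph of $f$ and $f^*$ for its conjugate on $Y$. The *Joly space* $J(X,Y)$ is $\Gamma_Y(X)$ with the topology generated by the sets
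$$W^-=\{f:E(f)\cap W\ne\emptyset\},\qquad Z_-=\{f:E(f^*)\cap Z\neq\emptyset\},$$
where $W\subset X\times\mathbb R$ and $Z\subset Y\times\mathbb R$ are norm open.

The indicator function of $C\subset X$ is $i_C$, and its polar is $C^\circ=\{y\in Y:\langle x,y\rangle\le1\text{ for all }x\in C\}$. Polars of subsets of $Y$ are taken in $X$. A family $(C_s)$ of subsets of $X$, indexed by a topological space, is *lower semicontinuous* (l.s.c.) if $\{s:C_s\cap W\neq\emptyset\}$ is open for every norm open $W\subset X$.

**Lemma 1.1.** *Let $S$ be a $T_0$ space. Let $(C_s)_{s\in S}$ and $(D_s)_{s\in S}$ be l.s.c. families in $X$ and $Y$ with $C_s^\circ=D_s$ and $D_s^\circ=C_s$. Suppose that the sets $\{s:C_s\cap W\ne\emptyset\}$, $W$ open, form a base of $S$. Then $s\mapsto i_{C_s}$ embeds $S$ in $J(X,Y)$.*

PROOF: We have $E(i_{C_s})=C_s\times\mathbb R_+$. Since $0\in C_s$, the set $\{(ry,r):r>0,\ y\in D_s\}$ is dense in $E(i_{C_s}^*)$. Hence both families of epigraphs are l.s.c., and the map is continuous. The last hypothesis makes it injective and open onto its image. ∎

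For an infinite cardinal $\kappa$, let $\kappa^{<\omega}$ be the tree of finite sequences in $\kappa$. We write $|\nu|$ for the length of $\nu$ and $\nu k$ for its successors. A *branch* is a sequence $b\in\kappa^\omega$, with initial segments $b|n$. Sieves are taken from Chaber, Čoban and Nagami [7], and regular $G_\delta$ sets from Mack [10].

DEFINITION 1.1: A *$\kappa$-sieve* on an open set $U$ is a family $(U_\nu)_{\nu\in\kappa^{<\omega}}$ of open sets, possibly empty, with $U_\emptyset=U$ and $U_\nu=\bigcup_kU_{\nu k}$. A branch $b$ is *tight* if
$$\bigcap_n\overline{U_{b|n}}=\bigcap_nU_{b|n},$$
the closures being taken in the whole space. The sieve is *tight* if all its branches are.

DEFINITION 1.2: Let $S$ be a $T_0$ space.

(a) $S$ is *$G_\delta$-regular* if each open set is a union of regular $G_\delta$ sets, that is, of sets of the form $\bigcap_nU_n=\bigcap_n\overline{U_n}$ with $U_n$ open.

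(b) $S$ is *$\kappa$-sieve regular* if each open set carries a tight $\kappa$-sieve, and *sieve regular* if this holds for some $\kappa$.

These properties pass to subspaces, by taking traces.

**Proposition 1.1.** *For $T_0$ spaces,*
$$\text{regular}\ \Rightarrow\ \text{sieve regular}\ \Rightarrow\ G_\delta\text{-regular}\ \Rightarrow\ \text{Hausdorff},$$
*and no implication can be reversed. First countable Hausdorff spaces are $G_\delta$-regular, and countable Hausdorff spaces are $\omega$-sieve regular.*

PROOF: In a regular space, let the successors of $U_\nu$ enumerate the open sets whose closures lie in $U_\nu$. This gives a tight sieve. The second implication holds because each point of $U_\emptyset$ belongs to all the sets along some branch. For the third, let $U$ be open with $s\in\bigcap U_n=\bigcap\overline{U_n}\subset U$ and $t\notin U$. Then $t\notin\overline{U_n}$ for some $n$.

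In a first countable Hausdorff space, points are regular $G_\delta$ sets. Now let $S=\{s_0,s_1,\dots\}$ be Hausdorff. Put $U_{\nu k}=\emptyset$ if $s_k\notin U_\nu$. Otherwise let $U_{\nu k}\subset U_\nu$ be an open neighbourhood of $s_k$ whose closure misses $\{s_0,\dots,s_{|\nu|}\}\setminus\{s_k\}$. For $n>j$, the relation $s_j\in\overline{U_{b|n}}$ then forces $s_j\in U_{b|n}$, so the sieve is tight.

Three examples show that the implications are strict.

(i) The Golomb space is countable, second countable and Hausdorff, and the closures of any two of its nonempty open sets meet (see [2]). It is sieve regular and not regular.

(ii) Refine the topology of $\mathbb R$ by declaring $\mathbb Q=\{q_0,q_1,\dots\}$ open. This space is second countable and Hausdorff. Given a sieve on $\mathbb Q$, choose inductively a branch $b$ and nonempty bounded open intervals $I_n$ with $I_n\cap\mathbb Q\subset U_{b|n}$ and $\overline{I_{n+1}}\subset I_n\setminus\{q_n\}$. A common point of the $I_n$ is irrational and lies in every $\overline{U_{b|n}}$. So the sieve is not tight.

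(iii) Refine the order topology of $[0,\omega_1]$ by declaring the set $L$ of countable limit ordinals closed. The closure of each neighbourhood of $\omega_1$ contains an interval $(\gamma,\omega_1]$. Hence every regular $G_\delta$ set containing $\omega_1$ meets $L$, and this Hausdorff space is not $G_\delta$-regular. ∎

The next result gives the necessity part of all our theorems. Its first step is the separation argument of [1, Proposition 2.2].

**Proposition 1.2.** *For any n.v.s. $X$, $Y$ in duality, $J(X,Y)$ is $G_\delta$-regular. If $X$ and $Y$ have dense subsets of cardinality at most $\kappa$, it has a base of cardinality at most $\kappa$. If moreover $X$ and $Y$ are complete, it is $\kappa$-sieve regular.*

PROOF: The space is $T_0$ because epigraphs are closed, and the assertion about bases is clear. Let $W_n$ be open neighbourhoods of $p=(x,r)\in X\times\mathbb R$ with diameters tending to $0$. We claim that
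$$\bigcap_nW_n^-=\bigcap_n\overline{W_n^-}=\{f:p\in E(f)\}.\tag{1}$$
If $p\notin E(f)$, there is $(y,t)\in E(f^*)$ with $\langle x,y\rangle>r+t$. This inequality persists on $W_n\times Z$ for some $n$ and some open neighbourhood $Z$ of $(y,t)$. By Fenchel's inequality the neighbourhood $Z_-$ of $f$ misses $W_n^-$. This proves (1), so each $W^-$ is a union of regular $G_\delta$ sets.

Suppose that $X$ is complete and $W\neq\emptyset$. Take a $\kappa$-sieve $(W_\nu)$ on $W$ in which $W_{\nu k}$ is a nonempty open ball of radius at most $2^{-|\nu|}$ with closure in $W_\nu$. The balls along any branch have a common point. By (1), $(W_\nu^-)$ is a tight sieve on $W^-$.

The sets $Z_-$ are treated symmetrically. Finite intersections of regular $G_\delta$ sets are regular $G_\delta$. Two tight sieves give a tight sieve $(U_\nu\cap V_\mu)_{|\nu|=|\mu|}$ on the intersection, once $\kappa\times\kappa$ is identified with $\kappa$. Tight sieves on at most $\kappa$ sets give one on their union, by adding a root. The result follows. ∎

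## 2. Identification of the subspaces for separable pairs

**Theorem 2.1.** *Let $X$, $Y$ be separable Banach spaces in a noncanonical duality. A topological space $S$ embeds in $J(X,Y)$ if and only if it is second countable and $\omega$-sieve regular. The embedding can be chosen with values in the indicator functions.*

We need three lemmas. Fix $z\in Y^*\setminus X$ and $z'\in X^*\setminus Y$, and put
$$\tilde X=X\oplus\mathbb Rz,\qquad \tilde Y=Y\oplus\mathbb Rz'.$$
We norm $\tilde X$ by $\|x+tz\|=\|x\|+|t|$ and call $h(x+tz)=t$ the *height*. Since $X$ is closed in $Y^*$, this norm is equivalent to the one induced by $Y^*$. The same conventions apply to $\tilde Y$. The pairing extends continuously by
$$\langle x+tz,\,y+t'z'\rangle=\langle x,y\rangle+t\,z(y)+t'z'(x).$$
In particular $\langle z,z'\rangle=0$.

**Lemma 2.1.** *There are bounded sequences $(u_n)$ and $(w_n)$ in $X$ such that, for all $\beta\in\tilde Y$,*
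$$\langle u_n,\beta\rangle\to\langle z,\beta\rangle,\qquad\langle w_n,\beta\rangle\to-h(\beta).$$
*There are sequences $(u_n')$ and $(w_n')$ in $Y$ with the symmetric properties.*

PROOF: The two limits are continuous linear forms on the subspace $\tilde Y$ of $X^*$. Extend them to $X^*$ and apply Goldstine's theorem. Sequences suffice because $\tilde Y$ is separable. ∎

Let $K$ be a bound for all $\|u_n-z\|$ and $\|u'_n-z'\|$. Combining two sequences of this kind recalls the construction of Gao, Leung and Xanthos [8] in Orlicz spaces. Iterated weak\* limits with growing norms, which also occur below, are familiar from the theory of weak\* derived sets (see [12]).

**Lemma 2.2.** *In an $\omega$-sieve regular space, every open set carries a tight $\omega$-sieve $(G_\nu)$ which is increasing, in the sense that $G_{\nu k}\subset G_{\nu l}$ for $k\le l$.*

PROOF: Take a tight $\omega$-sieve $(U_\nu)$. Let $G_\nu$ be the union of the finitely many $U_\mu$ with $|\mu|=|\nu|$ and $\mu\le\nu$ coordinatewise. This is an increasing sieve. If $s\in\overline{G_{b|n}}$ for all $n$, König's lemma gives a branch $c\le b$ with $s\in\overline{U_{c|n}}$ for all $n$. Then $s\in U_{c|n}\subset G_{b|n}$ for all $n$. ∎

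A *primal condition* is a pair $(\alpha,P)$ with $\alpha\in\tilde X$, $h(\alpha)>0$ and $P\subset S$. *Dual conditions* $(\beta,Q)$ are defined in the same way with $\tilde Y$. Given families $\mathcal A$ of primal conditions and $\mathcal B$ of dual conditions, put
$$C_s=\{x\in X:\langle x,\beta\rangle\le1\text{ for all }(\beta,Q)\in\mathcal B\text{ with }s\in\overline Q\},$$
$$D_s=\{y\in Y:\langle\alpha,y\rangle\le1\text{ for all }(\alpha,P)\in\mathcal A\text{ with }s\in\overline P\}.$$

A condition $(\alpha,P)$ will force $C_s$ to pass within $Kh(\alpha)$ of $\alpha$ when $s\in\operatorname{int}P$. On the boundary of $P$ it will only force $\alpha$ into the weak\* closure of $C_s$ in $Y^*$. The difference between these two demands leaves room for nonregular spaces.

**Lemma 2.3.** *Let $S$ be $\omega$-sieve regular with a countable base $\mathcal O$. There are families $\mathcal A$, $\mathcal B$ with the following properties, of which* (B), (C) *and* (D) *also hold with the two sides exchanged.*

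(A) *If $(\alpha,P)\in\mathcal A$, $(\beta,Q)\in\mathcal B$ and $P\cap Q\ne\emptyset$, then $\langle\alpha,\beta\rangle<1$.*

(B) *If $(\alpha,P)\in\mathcal A$, $s\in\overline P$, $y\in Y$ and $\langle\alpha,y\rangle>1$, there is $(\alpha',P')\in\mathcal A$ with $s\in\operatorname{int}P'$ and $\langle\alpha',y\rangle>1$.*

(C) *If $(\alpha,P)\in\mathcal A$ and $s\in\operatorname{int}P$, then for infinitely many $n$ the family $\mathcal A$ contains a condition $\big(\alpha+\tfrac12h(\alpha)(u_n-z),P'\big)$ with $s\in\operatorname{int}P'$.*

(D) *If $x\in C_s$ and $\varepsilon>0$, there is $(\alpha,P)\in\mathcal A$ with $s\in\operatorname{int}P$ and $\|\alpha-x\|<\varepsilon$.*

(E) *For each $O\in\mathcal O$ there are $(\alpha,O)\in\mathcal A$ and $(\beta,S\setminus O)\in\mathcal B$ such that $\langle x,\beta\rangle>1$ whenever $x\in X$ and $\|x-\alpha\|\le Kh(\alpha)$.*

PROOF: We start from $(z,S)$ and $(z',S)$ and add finitely many conditions at each stage $N=1,2,\dots$. We describe the primal side. All definitions and operations are mirrored on the dual side.

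On its creation, a condition $(\alpha,P)$ is equipped with an increasing tight $\omega$-sieve on $S\setminus\overline P$, chosen arbitrarily unless we specify it. A condition created twice is counted twice.

Conditions are produced by *tasks*. A task is *opened* at some stage and *acts* at infinitely many later stages. At its opening we declare its *range*. This is a bounded subset of $\tilde X$, of constant positive height, which contains every vector the task will produce. For the initial conditions, and for those added in Step 4, the singleton of the vector is declared as a range. Thus at any stage finitely many ranges have been declared, and they contain the vectors of all existing conditions.

*Step 1: the rules.* Each primal condition $(\alpha,P)$, with sieve $(G_\nu)$, has an *enlarging task*. When this task is opened, we choose $M>0$ so large that
$$\langle\alpha,\beta\rangle-Mh(\beta)<1\tag{2}$$
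for every $\beta$ in every dual range declared so far. Its own range is $\{\alpha+Mw_n:n\in\omega\}$.

A dual condition $(\beta,Q)$ *respects* this task if $\beta$ satisfies (2), or if $Q$ is contained in one of the first level sets $G_k$, $k\in\omega$. In particular it does so if $\langle\alpha,\beta\rangle<1$.

We maintain two rules: (A) holds, and every condition respects every opened enlarging task of the opposite side. The rules hold initially, and the choice of $M$ shows that opening a task preserves them. A new condition is *admissible* if adding it preserves them. This depends only on the opposite side, so several admissible primal conditions may be added together.

Given a primal task $\mathcal T$, call a dual condition *senior* if its enlarging task was opened before $\mathcal T$. The senior conditions form a finite set which does not change in time. A condition whose vector lies in the range of $\mathcal T$ automatically respects the dual enlarging tasks opened after $\mathcal T$, by the choice of their constants. To prove it admissible, we need only check (A) and respect for the enlarging tasks of the senior conditions.

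*Step 2: the action of an enlarging task.* When the enlarging task of $(\alpha,P)$ acts at stage $N$, it adds an admissible condition
$$(\alpha+Mw_n,\ S\setminus G_n),\qquad n\ge N,$$
and equips it with the sieve $(G_{n\nu})_\nu$ on $G_n$.

All large $n$ are suitable. Indeed, each of the finitely many existing dual conditions $(\beta,Q)$ respects the task. So either $\langle\alpha+Mw_n,\beta\rangle<1$ for large $n$, by (2) and Lemma 2.1, or $Q\subset G_n$ for large $n$. This gives (A). A senior condition existed when $M$ was chosen, so the first alternative holds for it, and its enlarging task is respected.

*Step 3: filling tasks.* A *filling task* is given by sets $R_0\supset R_1\supset\cdots$, where $R_0$ is its range. We use the following ones.

(i) For each primal condition $(\alpha,P)$, the task with $R_N=\{\alpha+\frac12h(\alpha)(u_n-z):n\ge N\}$.

(ii) For each $a$ in a fixed countable dense subset of $X$ and each rational $\delta\in(0,1)$, the task with $R_N=\{x+\delta z:x\in X,\ \|x-a\|\le\delta\}$ for all $N$.

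A filling task acts at stage $N$ on a set $V\in\mathcal O$ as follows. For $\gamma\in R_N$ put
$$V_\gamma=V\setminus\bigcup\{\overline Q:(\beta,Q)\text{ is an existing dual condition with }\langle\gamma,\beta\rangle\ge1\}.$$
These sets are open, and only finitely many of them are distinct. For each set which equals $V_\gamma$ for some $\gamma\in R_N$ with $(\gamma,V_\gamma)$ admissible, the task adds one such condition.

Call $V$ *small at $s$* for the task if $s\in V$ and, for each senior condition $(\beta,Q)$ with $s\notin\overline Q$, the set $V$ lies in a first level set of the sieve of $(\beta,Q)$. Each point has such a neighbourhood in $\mathcal O$, and smallness does not depend on the stage. We shall use the following fact.

(F) *Suppose that the task acts at stage $N$ on a set $V$ which is small at $s$. Suppose that some $\gamma\in R_N$ satisfies $\langle\gamma,\beta\rangle<1$ for all existing $(\beta,Q)$ with $s\in\overline Q$. Then a condition $(\gamma',P')$ with $\gamma'\in R_N$ and $s\in\operatorname{int}P'$ is added.*

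Indeed $s\in V_\gamma$, and $(\gamma,V_\gamma)$ satisfies (A) by construction. Let $(\beta,Q)$ be senior. If $s\in\overline Q$, its enlarging task is respected because $\langle\gamma,\beta\rangle<1$. If $s\notin\overline Q$, it is respected because $V$ is small at $s$. So $(\gamma,V_\gamma)$ is admissible, and (F) follows.

*Step 4: property* (E). One stage is devoted to each $O\in\mathcal O$. Let $X_0\subset X$ be the annihilator of the existing dual vectors, and $Y_0\subset Y$ that of the existing primal vectors. The pair is noncanonical, so $X$ and $X_0$ are infinite dimensional. The annihilator of $Y_0$ in $X$ is finite dimensional. Hence there are $p\in X_0$ and $q\in Y_0$ with $\langle p,q\rangle=2$.

Put $\alpha=p+\varepsilon z$ and $\beta=q+\varepsilon z'$. For small $\varepsilon>0$, the pairing of either vector with any earlier vector of the opposite side is less than $1$, and the inequality in (E) holds. Adding $(\alpha,O)$ and $(\beta,S\setminus O)$ preserves the rules, since the two sets are disjoint.

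*Step 5: verification.* There are countably many tasks at the outset, and each stage creates finitely many more. We can therefore schedule one operation per stage so that every $O\in\mathcal O$ is treated, every task is opened, every enlarging task acts infinitely often, and every filling task acts infinitely often on every $V\in\mathcal O$. Let $\mathcal A$ and $\mathcal B$ consist of all the conditions created. Then (A) and (E) hold.

To prove (B), let $(G_\nu)$ be the sieve of $(\alpha,P)$. Since $\langle w_n,y\rangle\to0$, the enlarging task of $(\alpha,P)$ produces a condition $(\alpha_1,S\setminus G_n)$ with $\langle\alpha_1,y\rangle>1$. Repeating the argument with this condition and its successors, we obtain a branch $b$ and conditions
$$(\alpha_l,\ S\setminus G_{b|l}),\qquad\langle\alpha_l,y\rangle>1\qquad(l\ge1).$$
Now $s\notin G_\emptyset$ and $b$ is tight. So $s\notin\overline{G_{b|l}}$ for some $l\ge1$, which proves (B).

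To prove (C), take $V$ small at $s$ for the task (i) of $(\alpha,P)$, and consider any stage $N$ at which this task acts on $V$. If $(\beta,Q)$ is an existing dual condition with $s\in\overline Q$, then $P$ meets $Q$, so $\langle\alpha,\beta\rangle<1$. Since $\langle u_n-z,\beta\rangle\to0$, fact (F) applies with $\gamma=\alpha+\frac12h(\alpha)(u_n-z)$ for large $n$. As $N$ can be arbitrarily large, (C) follows.

To prove (D), take a rational $\delta\in(0,1)$ and a task (ii) whose range contains $\gamma=(1-\delta)x+\delta z$. Let $(\beta,Q)\in\mathcal B$ with $s\in\overline Q$. Then $\langle x,\beta\rangle\le1$, and $\langle z,\beta\rangle<1$ by (A) applied to $(z,S)$. Hence $\langle\gamma,\beta\rangle<1$. When the task acts on a set which is small at $s$, (F) gives $(\gamma',P')\in\mathcal A$ with $s\in\operatorname{int}P'$ and $\|\gamma'-x\|\le\delta(\|x\|+3)$. It remains to take $\delta$ small. ∎

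PROOF OF THEOREM 2.1: Necessity follows from Proposition 1.2. For sufficiency, take the families of Lemma 2.3. We first prove the following assertion.

(G) *If $(\alpha,P)\in\mathcal A$, $s\in\operatorname{int}P$, $y\in Y$ and $c<\langle\alpha,y\rangle$, there is $x\in C_s$ with $\|x-\alpha\|\le Kh(\alpha)$ and $\langle x,y\rangle\ge c$.*

Starting from $(\alpha_0,P_0)=(\alpha,P)$, property (C) gives conditions $(\alpha_l,P_l)\in\mathcal A$ with $s\in\operatorname{int}P_l$ and
$$\langle\alpha_l,y\rangle>c,\qquad h(\alpha_l)=2^{-l}h(\alpha),\qquad\|\alpha_{l+1}-\alpha_l\|\le2^{-l-1}Kh(\alpha).$$
The sequence $(\alpha_l)$ converges to a vector $x$ of height $0$, so $x\in X$. If $(\beta,Q)\in\mathcal B$ and $s\in\overline Q$, every $P_l$ meets $Q$, and (A) gives $\langle x,\beta\rangle\le1$. Thus $x\in C_s$, and (G) holds.

We now check the hypotheses of Lemma 1.1. If $x\in C_s$ and $y\in D_s$, then (D) shows that $x$ is a limit of vectors $\alpha$ with $\langle\alpha,y\rangle\le1$. So $D_s\subset C_s^\circ$. If $y\notin D_s$, then (B) and (G) give $x\in C_s$ with $\langle x,y\rangle>1$. Hence $C_s^\circ=D_s$, and symmetrically $D_s^\circ=C_s$.

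Let $x\in C_s$ and $\varepsilon>0$, and take $(\alpha,P)$ as in (D). Then $h(\alpha)<\varepsilon$, and (G) gives $d(x,C_t)\le(1+K)\varepsilon$ for all $t\in\operatorname{int}P$. So $(C_s)$ is l.s.c., and symmetrically so is $(D_s)$.

Finally, let $O$ and $\beta$ be as in (E). If $s\in O$, the set $C_s$ meets the open half-space $\{x:\langle x,\beta\rangle>1\}$, by (G). If $s\notin O$ it does not, by its definition. Lemma 1.1 applies. ∎

**Corollary 2.1.** *Let $X$, $Y$ be separable Banach spaces in a noncanonical duality. Then $J(X,Y)$ contains a copy of the Joly space of every pair of separable Banach spaces, and of every countable first countable Hausdorff space. In particular it has two distinct points which are separated neither by disjoint closed neighbourhoods nor by a continuous real function.*

PROOF: Combine Theorem 2.1 with Propositions 1.1 and 1.2. For the last assertion, take two points in a copy of the Golomb space. ∎

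Without completeness the sieve condition disappears, even for inner product spaces.

**Theorem 2.2.** *A space $S$ embeds in $J(X,Y)$ for some separable n.v.s. $X$, $Y$ in duality if and only if it is second countable and Hausdorff. One can take for $X=Y$ a linear subspace of $\ell_2$, paired with itself by the inner product.*

PROOF: Only sufficiency needs proof. Take a countable base of $S$ containing $\emptyset$ and $S$, and let $(U_p,V_p)_{p\in\omega}$ list all ordered pairs of disjoint members of it. Put
$$A_s=\{p:s\in U_p\},\qquad B_s=\{p:s\in V_p\},$$
and let $\mathcal F$ be the family of all these subsets of $\omega$. The only member of $\mathcal F$ disjoint from $B_s$ is $A_s$. Indeed $A_t$ meets $B_s$ for $t\neq s$ because $S$ is Hausdorff, and every $B_t$ contains an index of $(\emptyset,S)$. Symmetrically, the only member disjoint from $A_s$ is $B_s$.

Consider the quadruples $\xi=(F,p,m,l)$ with $F\in\mathcal F$, $p\in F$ and $m,l\in\omega$. There are at most continuum many, so we can assign to them infinite sets $N_\xi\subset\omega$ with pairwise finite intersections. The sets
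$$L_\xi=\{(q,n):q\in F,\ n\in N_\xi,\ n\ge q\}$$
also have pairwise finite intersections. Choose $r_\xi\in\ell_2(\omega\times\omega)$ with support exactly $L_\xi$ and norm at most $2^{-l}$. Put $v_\xi=\delta_{(p,m)}+r_\xi$, where $\delta_{(p,m)}$ is the unit vector.

Let $X$ be the linear span of all the $v_\xi$, and $X_F$ the span of those for which $\xi$ has first entry $F$. Then $X_F$ is dense in $\ell_2(F\times\omega)$.

Suppose that $v_\xi$, with first entry $F$, occurs with a nonzero coefficient in $x\in X$. The support of $x$ then contains all but finitely many points of $L_\xi$, so it meets $\{q\}\times\omega$ for every $q\in F$. If $x$ is orthogonal to $X_{B_s}$, this forces $F\cap B_s=\emptyset$, that is, $F=A_s$. By this and the symmetric argument, $C_s=X_{A_s}$ and $D_s=X_{B_s}$ are polar to each other in $X$.

For $x\in X$, the function
$$t\longmapsto d(x,C_t)^2=\sum_{p:\,t\notin U_p}\ \sum_n x(p,n)^2$$
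is upper semicontinuous. So $(C_s)$ is l.s.c., and likewise $(D_s)$. Finally $C_s$ meets $\{x:x(p,0)\ne0\}$ exactly when $s\in U_p$. Lemma 1.1 applies. ∎

## 3. Identification of the subspaces for arbitrary pairs

When the pair is not required to be separable, the embedding can be made closed. The pairing below is modelled on the extension property of Rado's universal graph [13].

**Theorem 3.1.** *Let $S$ be a topological space.*

(a) *$S$ embeds in the Joly space of some pair of n.v.s. if and only if it is $G_\delta$-regular.*

(b) *$S$ embeds in the Joly space of some pair of Banach spaces if and only if it is sieve regular.*

*In both cases the duality can be chosen metric and the image closed.*

PROOF: Necessity follows from Proposition 1.2. We prove the two converses together, assuming $S\ne\emptyset$.

For a large enough $\kappa$, fix on each open set a $\kappa$-sieve with the following property.

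(H) *If $s\in U_\nu$, there is a tight branch $b$ extending $\nu$ with $s\in\bigcap_nU_{b|n}$.*

In case (b) we take tight sieves. In case (a) we let the successors of each set enumerate all its open subsets. If $s\in\bigcap W_n=\bigcap\overline{W_n}\subset U_\nu$, the sets $U_\nu\cap W_0\cap\dots\cap W_n$ then give the required branch. On the empty set every branch is tight, so each of our sieves has a tight branch.

*Step 1: a labelled forest.* We define disjoint sets $I_0,I_1,\dots$. Each index $j$ in them has a tree $T_j=\{j\}\times\kappa^{<\omega}$, an open set $U_j$, and a finitely supported function $a_j$. The nodes $\rho\in T_j$ are labelled by the sets $U_\rho$ of the fixed sieve on $U_j$.

The set $I_0$ has one index for each open set $U$, with $U_j=U$, and one for each open cover of $S$, with $U_j=\emptyset$. For these indices $a_j=0$.

For $n\ge1$, the set $I_n$ consists of all quadruples $j=(n,a,V,k)$ of the following kind, and we put $a_j=a$, $U_j=V$. Here $k\in\omega$, and $a$ is a finitely supported function with values in $\{-1,0,1\}$ on the trees indexed by $I_0\cup\dots\cup I_{n-1}$. The set $V$ is open and satisfies:

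(i) $V\cap U_\rho=\emptyset$ whenever $a(\rho)\ne0$;

(ii) if the support of $a$ meets the tree of an open cover, then $V$ lies in a member of that cover.

The choice $V=\emptyset$ is always allowed. Let $T$ be the union of all the trees, and extend each $a_j$ to $T$ by zero.

*Step 2: the pair.* For $x,y\in\ell_1(T)$ put $a_j(x)=\sum_\rho a_j(\rho)x(\rho)$, $m_j(x)=\sum_{\rho\in T_j}x(\rho)$ and
$$\langle x,y\rangle=\sum_j\big(a_j(x)m_j(y)+m_j(x)a_j(y)\big).$$
For $\rho\in T_j$ and $\rho'\in T_{j'}$, the coefficient of $x(\rho)y(\rho')$ is $a_{j'}(\rho)+a_j(\rho')$. At most one of these two terms is nonzero, so $|\langle x,y\rangle|\le\|x\|\,\|y\|$.

A *branch vector* of $T_j$ is a vector $e=\sum_{n\ge0}2^{-n-1}\delta_{(j,b|n)}$, where $b$ is a tight branch. Thus $\|e\|=m_j(e)=1$. Let $X$ be the linear span of all branch vectors in case (a), and its closure in case (b). Every $x\in X$ satisfies
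$$x(\rho)=2\sum_kx(\rho k)\qquad(\rho\in T).\tag{3}$$

Fix $n$, $a$, $V$ as in Step 1, and let $e_k$ be a branch vector of the tree indexed by $(n,a,V,k)$. For each $j$ we have $a_j(e_k)=0$ when $k$ is large. By dominated convergence,
$$\langle x,e_k\rangle=a(x)+\sum_jm_j(x)a_j(e_k)\longrightarrow a(x).\tag{4}$$
Take $V=\emptyset$, and let $a$ be the sign of $x$ on a large finite set. Then (4) shows that $X$ is in metric duality with itself.

*Step 3: polarity.* Let $C_s$ be the subspace of those $x\in X$ which vanish at every node $\rho$ with $s\notin U_\rho$. By (i), the pairing vanishes on $C_s\times C_s$.

Let $x\in X\setminus C_s$, and choose $\rho$ with $x(\rho)\ne0$ and $s\notin U_\rho$. There is a tight branch through $\rho$ on which $x$ is nonzero from some node on. In case (b) this follows from (3). In case (a) it holds because $x$ is a finite combination of branch vectors and distinct branches are eventually disjoint.

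By tightness, this branch contains a node $\rho'$ with $x(\rho')\ne0$ and $s\notin\overline{U_{\rho'}}$. A small enough open neighbourhood $V$ of $s$ satisfies (i) and (ii) for $a=\delta_{\rho'}$. By (H), the vectors $e_k$ in (4) can be chosen in $C_s$. Then $\langle x,e_k\rangle\to x(\rho')\neq0$, so $x\notin C_s^\circ$. We have proved that $C_s^\circ=C_s$.

*Step 4: the embedding.* Let $e\in C_s$ be a branch vector, and let $\rho$ be its node of length $n$. For each $t$ in the neighbourhood $U_\rho$ of $s$, (H) gives a branch vector $e'\in C_t$ through $\rho$, and $\|e-e'\|\le2^{-n}$. Hence $d(e,C_t)\to0$ as $t\to s$.

The branch vectors in $C_s$ span a dense subspace of it. To see this, let $x\in C_s$. Through each node $\rho$ of its support choose a branch vector $e_\rho\in C_s$, and put
$$x_n=\sum_{|\rho|=n}2^{n+1}x(\rho)\,e_\rho\in\ell_1(T).$$
This vector agrees with $x$ on nodes of length $n$, and therefore on shorter nodes by (3). It follows that $\|x-x_n\|\le\sum_{|\rho|\ge n}|x(\rho)|\to0$.

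The functions $d(\cdot,C_t)$ are seminorms dominated by the norm. So $d(x,C_t)\to0$ as $t\to s$ for every $x\in C_s$, and $(C_s)$ is l.s.c. Moreover,
$$C_s\cap\{x:x(\rho)\ne0\}\ne\emptyset\iff s\in U_\rho.\tag{5}$$
Every open set is a label, so Lemma 1.1 shows that $s\mapsto i_{C_s}$ embeds $S$ in $J(X,X)$.

*Step 5: closedness.* Let a net $(i_{C_{s_\lambda}})$ converge to $f$. Since $i_{C_s}^*=i_{C_s}$, relation (5) shows that $s_\lambda\in U_\rho$ eventually whenever some point of $\operatorname{dom}f\cup\operatorname{dom}f^*$ is nonzero at $\rho$.

Take an open cover of $S$ and a branch vector $e$ of its tree. The labels of this tree are empty, so every point of $\operatorname{dom}f$ vanishes on it. Hence $f=f^{**}$ is not invariant under translation by $e$, and there is $y\in\operatorname{dom}f^*$ with
$$0\ne\langle e,y\rangle=\sum_ja_j(e)m_j(y).$$
Choose $j$ with $a_j(e)\ne0$ and $m_j(y)\neq0$. By (ii), $U_j$ lies in a member of the cover. Since $y$ is nonzero somewhere on $T_j$, we have $s_\lambda\in U_j$ eventually.

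Thus every open cover has a member which contains $s_\lambda$ eventually. Such a net converges, for otherwise the open sets which do not contain it eventually would cover $S$. If $s$ is its limit, then $f=i_{C_s}$ because $J(X,X)$ is Hausdorff. ∎

**Corollary 3.1.** *Every regular Hausdorff space is homeomorphic to a closed subspace of the Joly space of a pair of Banach spaces. The real line with $\mathbb Q$ declared open embeds in the Joly space of an inner product space, but in that of no pair of Banach spaces. There is a Hausdorff space which embeds in the Joly space of no pair of n.v.s.*

PROOF: Apply Theorems 2.2 and 3.1, using Proposition 1.1 and the examples (ii) and (iii) in its proof. ∎
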